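# Forest and Tree $F$-Partition Inequalities for Survivable Hierarchical Networks

Claude

*Autonomous unpublished manuscript*

In the 2-edge connected star subgraph problem, one selects hubs, joins them by a 2-edge connected backbone, and assigns every other node to a hub. Fouilhoux, Karasan, Mahjoub, Özkök, and Yaman gave sufficient conditions for the extended $F$-partition inequalities to define facets of the associated polytope on a complete graph with at least five nodes. In the same setting, we introduce the forest $F$-partition inequalities, which imply those inequalities, and determine exactly which of them define facets. They give $2^{\Theta(n^2)}$ facets on $n$ nodes, whereas the extended $F$-partition inequalities give $2^{O(n\log n)}$. We obtain necessary and sufficient conditions for the latter as a corollary. We also characterize the facets in a class that extends the star-path inequalities and, when each part meets at most one edge of $F$, in a class that combines the two constructions. For a fixed partition, we find a most violated forest $F$-partition inequality in polynomial time.

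**Keywords:** Hierarchical network; survivability; facet; $F$-partition inequality; lifting; separation

## 1. INTRODUCTION

Many telecommunications networks have two layers. Terminals send their traffic to concentrators, or hubs, and the hubs exchange it over a backbone that should remain connected when a link fails. If the backbone must be 2-edge connected and each terminal is linked directly to one hub, the design problem is the 2-edge connected star subgraph problem (2ECSSP) of Fouilhoux et al. [6]. It is a relaxation of the ring star problem of Labbé et al. [10].

When all nodes are hubs, 2ECSSP becomes the 2-edge connected spanning subgraph problem. For that problem, Mahjoub [11] introduced the $F$-partition inequalities, which are closely related to the lifted 2-cover inequalities of Grötschel et al. [7]. Mahjoub and Pesneau [12] generalize them to the Steiner case. Baïou and Correa [2] and Bruckamp et al. [3] study other polytopes of 2-edge connected subgraphs that need not span the graph. These models have no assignment variables.

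Fouilhoux et al. [6] lift the $F$-partition inequalities to 2ECSSP and give sufficient conditions for the resulting extended $F$-partition inequalities to define facets [6, Theorem 9]. They also introduce the star-path inequalities and give a sufficient facet condition for them [6, Theorem 12]. Their experiments show that the first class is the more important one in branch-and-cut. Özkök [13] and Karaşan et al. [9] also treat a variant in which each terminal has two hubs. To our knowledge, the two theorems above have not been strengthened.

This article replaces the first theorem by an exact criterion for a much larger class. An extended $F$-partition inequality pays a constant for each pair of edges of $F$. A forest $F$-partition inequality can instead pay an amount that vanishes when the relevant nodes are terminals. Theorem 2, our main result, gives necessary and sufficient facet conditions for these inequalities, with no restriction on the partition, on $F$, or on the forest. It settles the extended $F$-partition inequalities completely (Corollary 1) and raises the number of facets of this type from $2^{O(n\log n)}$ to $2^{\Theta(n^2)}$ (Corollary 2).

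Theorem 3 extends the star-path inequalities to trees, again with an exact criterion. Theorem 5 does the same for a class that combines a tree with an $F$-partition, provided each part meets at most one edge of $F$. Under this proviso and mild size conditions, Theorem 6 identifies all facets obtainable by lifting the assignment variables into an $F$-partition inequality.

Our validity proofs use the $\{0,\frac12\}$-rounding argument studied by Caprara and Fischetti [4]. The tree expression in Section 3.2 is the one in Hunter's bound on the probability of a union [8].

Section 2 recalls the model, Section 3 contains the polyhedral results, and Section 4 treats separation for a fixed partition. Section 5 lists some open questions.

## 2. NOTATION AND MATHEMATICAL MODEL

Let $G=(V,E)$ be the complete graph on $V=\{0,1,\dots,n\}$, where $n\ge4$. Node $0$ is the *root*. Let $A=\{(u,v):u\in V\setminus\{0\},\ v\in V\setminus\{u\}\}$. For $S\subseteq V$, the sets $E(S)$ and $\delta(S)$ consist of the edges with two ends and with one end in $S$, respectively. For a vector $x$, we write $x(L)=\sum_{e\in L}x_e$. The *sides* of a tree are the node sets of the components obtained by deleting one edge.

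A *solution* consists of a set $C\ni0$ of hubs, a 2-edge connected graph on $C$, and an assignment of each remaining node to a hub. A single node counts as 2-edge connected, and $|C|=2$ is impossible. We encode the backbone by $x\in\{0,1\}^E$ and the assignment by $y\in\{0,1\}^A$. We use the abbreviations
$$z_0=1,\qquad z_u=y_{uu}=1-\sum_{v\ne u}y_{uv}\quad(u\neq0),\qquad y_u(S)=\sum_{v\in S}y_{uv}.$$
Thus $z_u=1$ if and only if $u$ is a hub. Coefficients of an inequality always refer to the variables indexed by $E$ and $A$. The model of [6] consists of integrality, the bounds, and
$$x_{uv}+y_{uv}\le z_v,\qquad x_{0v}\le z_v\qquad ((u,v)\in A,\ v\ne0),\tag{1}$$
$$x(\delta(S))\ge2y_i(S)\qquad(i\in S\subseteq V\setminus\{0\}).\tag{2}$$

Let $\mathcal P$ be the convex hull of the solutions. The *slack* of an inequality written with $\ge$ is its left side minus its right side. A solution is *tight* if the slack is zero. The polytope $\mathcal P$ is full dimensional [6, Theorem 1]. Hence a nonzero valid inequality defines a facet if and only if every equation satisfied by all tight solutions is a multiple of it.

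Let $V_0,\dots,V_p$ be a partition of $V$ with $0\in V_0$ and $p\ge1$. We call $V_1,\dots,V_p$ the *parts* and put $H=V\setminus V_0$. Choose $i_l\in V_l$ for $l=1,\dots,p$, and choose $F\subseteq\delta(V_0)$ with $|F|=2k+1$. Let $\Delta$ be the set of edges outside $F$ that join different sets of the partition.

The end of $f\in F$ in $V_0$ is its *foot* $w(f)$. For $v\in V_0$, let $d_v$ be the number of edges of $F$ with foot $v$. We call $F$ *simple* if each part meets at most one of its edges. With $Y=\sum_{l=1}^py_{i_l}(V_l)$, the extended $F$-partition inequality is
$$x(\Delta)+k\ge Y.\tag{3}$$

Put $\sigma_l=x(\delta(V_l))-2y_{i_l}(V_l)$. We shall use the identity
$$N:=\sum_{l=1}^p\sigma_l+x(\delta(V_0)\setminus F)+\sum_{f\in F}(z_{w(f)}-x_f)=2x(\Delta)-2Y+\sum_{v\in V_0}d_vz_v.\tag{4}$$
At a solution, each term of the middle expression is a nonnegative integer.

## 3. POLYHEDRAL ANALYSIS

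### 3.1. Forest $F$-Partition Inequalities

We begin with a point that the inequalities of [6] do not cut off. Let $n=6$. Set $\bar x_e=1$ on the edges $01,23,05,06,56$, set $\bar x_e=\frac12$ on the edges $12,13,24,34,45,46$, and set $\bar y_{40}=\frac12$. All other variables are zero. Constraints (1) hold, and every cut has value at least 2. Since the only assignment is to the root, the star-path inequalities follow from (1) at this point.

All inequalities (3) hold as well. Twice the slack of (3), plus one, equals
$$\sum_l\sigma_l+x(\delta(V_0)\setminus F)+\sum_{f\in F}(1-x_f).$$
This is an integer at $(\bar x,\bar y)$, so a violation would make every term vanish. Then no edge of value $\frac12$ lies in $\delta(V_0)$, which forces $V_0=\{0\}$. But the cut of the part containing node 5 is crossed both by the triangle $0,5,6$ and by the path $5,4,2,1,0$. This part therefore has $\sigma_l>0$.

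Now take the parts $\{1\},\{2\},\{3\}$ and $F=\{01,24,34\}$. The edges $24$ and $34$ are available only if node 4 is a hub. This suggests the inequality
$$x(\Delta)+z_4\ge z_1+z_2+z_3,$$
which $(\bar x,\bar y)$ violates by $\frac12$. It belongs to the following class.

Let $J\subseteq E(V_0\setminus\{0\})$. For $v\in V_0$, let $r_v$ be the degree of $v$ in $F\cup J$, and let $R=\{v\in V_0:r_v\text{ is odd}\}$. The degrees $r_v$ sum to $|F|+2|J|$, so $|R|$ is odd. The *forest $F$-partition inequality* is
$$x(\Delta)-x(J)+\sum_{v\in V_0}\Big\lfloor\frac{r_v}2\Big\rfloor z_v+\frac{|R|-1}2\ \ge\ Y.\tag{5}$$

**Theorem 1.** *Inequality (5) is valid for $\mathcal P$.*

**Proof.** By (4), twice the slack of (5), plus one, equals
$$M:=N+\sum_{uv\in J}(z_u+z_v-2x_{uv})+\sum_{v\in R}(1-z_v).\tag{6}$$
At a solution, $M$ is therefore odd. It is also nonnegative, so $M\ge1$. ■

We regard the terms of $N$ as terms of $M$. A solution is tight if and only if one term of $M$ equals 1 and all others vanish.

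The facet proofs need three lemmas. Let $0\in C\subseteq V$ and $W=C\cap V_0$. A *route* is a sequence of distinct edges of $E(C)$ that leads from $W$ through one or more distinct parts and back to $W$, with one edge for each step. If $C$ has exactly two nodes in a visited part, we require the route to enter at one and leave at the other.

Take the complete graphs on the sets $C\cap V_l$, $l=0,\dots,p$, together with routes that visit each part meeting $C$ exactly once. If $|W|=2$, suppose that some route joins the two nodes of $W$. The resulting graph is connected and each of its edges lies on a cycle, so it is 2-edge connected.

**Lemma 1.** *Let $C$ meet $q\ge1$ parts, with $q+|W|\ge3$. Put $F_C=F\cap E(C)$ and $t=|F_C|$. Suppose that each part meets at most one edge of $F_C$. If $|W|=2$ and $t$ is even and positive, suppose also that both nodes of $W$ are feet of edges of $F_C$.*

*Then there is a 2-edge connected graph on $C$ that contains $F_C$ and all the sets $E(C\cap V_l)$, and in which no node of $W$ has two edges to the same part. It has $q-\lfloor t/2\rfloor$ edges in $\Delta$ if $t\ge1$, and $q+1$ if $t=0$.*

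**Proof.** Form $\lfloor t/2\rfloor$ disjoint pairs in $F_C$. Each pair, with an edge between the two parts that it meets, gives a route.

If $t$ is even and positive, insert the remaining parts into the first route. When $|W|=2$, choose the first pair to have different feet. If $t\ge3$ is odd and $|W|=1$, do the same and then add the unpaired edge.

In all other cases, put the remaining parts on one further route. It starts with the unpaired edge if there is one, and it has distinct ends if $|W|\ge2$. If $|W|=1$, then $t\le1$ and this route visits $q\ge2$ parts. Counting the edges of the routes gives the stated values. ■

**Lemma 2.** *Let $(K,J)$ be a tree, and let $\beta\in\mathbb R^K$ and $\alpha\in\mathbb R^J$. Suppose that $\beta(U)=\alpha(\{e\in J:e\cap U\ne\emptyset\})$ whenever $U$ is $K$ or a side. Then $\alpha=0$ and $\beta=0$.*

**Proof.** Add the equations of the two sides of an edge $e$ and subtract the equation of $K$. This gives $\alpha_e=0$. Hence $\beta$ sums to zero on $K$ and on every side. For each $u\in K$, the set $K\setminus\{u\}$ is a disjoint union of sides, so $\beta_u=0$. ■

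**Lemma 3.** *Let $F$ be simple with $|F|\ge3$, and let no part have exactly two nodes. If $V_0=\{0,w\}$, suppose that $d_0\ge1$ and $d_w\ge2$. If moreover $d_0=1$, call the part met by the edge of $F$ at the root exceptional.*

*Let $\alpha x$ be constant on the 2-edge connected spanning subgraphs that contain $J$ and have $p-k$ edges in $\Delta$. Suppose that $\alpha$ vanishes on some edge between two parts. Then $\alpha_e=0$ for all $e\notin J$, except possibly for*

1. *the edges between the root and an exceptional part;*
2. *the edge $uv$, if $V_0=\{s,u,v\}$ and $F\subseteq\delta(s)$.*

**Proof.** The proof is given in the appendix. ■

Call the node sets of the components of $(V_0,J)$ *blocks*. A block $K\ne\{0\}$ is *active* if $d(K)$ is even and positive. Let $B$ be the set of nodes of $V_0$ that lie in no active block. Then $0\in B$ and $d(B)$ is odd. We call $B$ *thin* if $B=\{0\}$ and $d_0=1$, or if $B=\{0,u\}$ and $d_0=0$.

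**Theorem 2.** *Inequality (5) defines a facet of $\mathcal P$ if and only if all of the following hold.*

- *(a) $|F|\ge3$, and no part has exactly two nodes.*
- *(b) $J$ is a forest, and $r_v$ is even for every end $v$ of an edge of $J$.*
- *(c) Any two edges of $F$ that meet the same part have their feet in different active blocks.*
- *(d) No node of $V_0\setminus\{0\}$ is the foot of all edges of $F$.*
- *(e) $V_0$ is neither $\{0,u\}$ with $d_u\le1$, nor $\{0,u,v\}$ with $d_u$ odd and $d_v=0$.*
- *(f) If $B$ is thin, then some active block has at least two nodes, or two active blocks are joined by $F$ to different sets of parts.*

Conditions (e) and (f) concern only small configurations. Both hold as soon as two nodes of $V_0\setminus\{0\}$ meet no edge of $F\cup J$.

**Proof.** *Necessity.* Suppose that (5) defines a facet.

(c) Suppose that $f,g\in F$ meet $V_l$ and that their feet $v,v'$ do not lie in different active blocks. A block with an odd value of $d$ contains a node of $R$. So, after exchanging $f$ and $g$ if necessary, the block of $v'$ contains $v$, the root, or a node of $R$.

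Consider a tight solution with $y_{i_lv}=1$. Then $\sigma_l\ge x_f+x_g$, so the terms $\sigma_l$, $z_v-x_f$ and $z_{v'}-x_g$ sum to at least $1+z_{v'}$. Hence $z_{v'}=0$ and all other terms of $M$ vanish. But then $z$ is constant on each block and equals 1 on $R$, which gives $z_{v'}=1$, a contradiction.

Thus (5) is a multiple of $y_{i_lv}\ge0$. In (5), every arc from $i_l$ to $V\setminus V_l$ and every edge of $\Delta$ has coefficient 1. Therefore $V\setminus V_l=\{0\}$ and $F=\delta(0)$. Then (5) reads $y_{i_l0}+k-1\ge0$, with $k\ge2$ because $n\ge4$. This contradiction proves (c).

Some edge of $F$ has its foot in $B$. By (c), its part meets no other edge of $F$, so $|\Delta|\ge n-1\ge3$. Consequently, *the tight solutions cannot satisfy a nonzero equation that involves at most one edge variable*. We use this fact repeatedly.

(a) Every tight solution satisfies
$$\sigma_l>0\ \Longrightarrow\ \sigma_l=1\ \text{ and }\ x(\delta(V_0)\setminus F)=0.\tag{7}$$
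If $\sigma_l>0$, then $V_l$ contains a hub, so $x(\delta(V_0))\ge2$. Hence, if $F=\{f\}$, all $\sigma_l$ vanish on tight solutions. For the part met by $f$, this equation involves $x_f$, whereas (5) does not. So $|F|\ge3$.

If $V_l=\{i,u\}$ with $i=i_l$, then
$$\sigma_l=(x(\delta(i))-2z_i)+(x(\delta(u))-2z_u)+2(z_u-x_{iu}-y_{iu}).$$
The three summands are nonnegative integers. By (7), tight solutions satisfy $x_{iu}+y_{iu}=z_u$, which is impossible.

(b) The terms of $M$ that belong to a cycle of $J$ have an even sum, so they vanish on tight solutions. This would give $x_{uv}=z_u$ for an edge $uv$ of the cycle. If $uv\in J$ and $v\in R$, then
$$(1-z_v)+(z_u+z_v-2x_{uv})=(1-z_u)+2(z_u-x_{uv}),$$
and again tight solutions would satisfy $x_{uv}=z_u$.

(d) Suppose that $u\ne0$ is the foot of all edges of $F$, and let $v\in H$. If $y_{uv}=1$, then $x(F)=0$ and $x(\delta(V_0)\setminus F)\ge2$. So tight solutions would satisfy $y_{uv}=0$.

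(e) Let $V_0=\{0,u\}$. If $d_u=0$, a solution with $z_u=1$ and $x_{0u}=0$ has two edges in $\delta(V_0)\setminus F$. If $u$ is the foot of a single edge $f$, a solution with $z_u=1$ and $x_f=0$ has $z_u-x_f=1$ and an edge in $\delta(V_0)\setminus F$. Tight solutions would thus satisfy $x_{0u}=z_u$ or $x_f=z_u$, respectively.

Now let $V_0=\{0,u,v\}$ with $d_u$ odd and $d_v=0$. By (b), $J=\emptyset$, so $u\in R$. If $y_{uv}=1$, then $1-z_u=1$, and $v$ needs an edge in $\delta(V_0)\setminus F$. Tight solutions would satisfy $y_{uv}=0$.

(f) Suppose that $B$ is thin and that all active blocks are single nodes joined by $F$ to the same parts. Let $f\in F$ have its foot in $B$, and let $a$ be its other end. Consider a tight solution with $z_a=1$ in which $x_f=0$ (if $B=\{0\}$) or $z_u=0$ (if $B=\{0,u\}$).

The term $z_0-x_f$, or the term $1-z_u$, equals 1, so all other terms vanish. The backbone therefore has no edge in $\delta(V_0)\setminus F$ and no edge of $F$ with foot in $B$. The root has two backbone neighbors, which must be active blocks, and all edges of $F$ at these two nodes are used.

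Every part joined to the active blocks has $\sigma_l=0$, so its cut contains no further backbone edge. Thus no backbone edge leaves the union of the other parts. By (c), this union contains the hub $a$, a contradiction. Tight solutions would therefore satisfy $x_f=z_a$ (if $B=\{0\}$) or $y_{ua}=0$ (if $B=\{0,u\}$).

*Sufficiency.* Assume (a)–(f). By (b), in a block with at least two nodes, $d$ has an even sum on the block and an odd sum on each side. Such a block is therefore active. No active block contains a node of $R$.

A *frame* is a set $B\cup K$, where $K$ is an active block. If there is no active block, the only frame is $V_0$. For a frame $W$, let $F_W$ be the set of edges of $F$ with foot in $W$. By (a) and (c), $F_W$ is simple and has odd size at least 3. In particular, $p\ge3$.

Extend a solution on $H\cup W$ to $V$ by assigning all other nodes to the root. The added terms of $M$ vanish. Hence (5) restricts on $H\cup W$ to the inequality of type (5) defined by $F_W$ and $J\cap E(W)$.

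Let $\alpha x+\beta y=\gamma$ hold for all tight solutions. After subtracting a multiple of (5), we may assume that $\alpha$ vanishes on a fixed edge between two parts. We show that $\alpha=0$ and $\beta=0$.

If $B$ is thin, we *defer* some variables to the last step.

- If $B=\{0\}$, let $f_0$ be the edge of $F$ at the root, and number the parts so that it meets $V_1$. We defer the edges between $0$ and $V_1$ and the arcs with tail in $V_1$.
- If $B=\{0,u\}$, we defer the arcs with tail $u$.

*Step 1: variables inside $H\cup W$, for a frame $W$.* We work with the restricted inequality. If $W=\{0,w\}$, then $d_0\ge1$ and $d_w\ge2$. This is clear if $\{w\}$ is active, and otherwise follows from (d) and (e). So Lemma 3 applies, and the graphs in that lemma are tight solutions. An exceptional part occurs only if $B=\{0\}$ is thin, and it is then $V_1$.

Put $J'=J\cap E(W)$, with one exception. If $W=\{s,u,v\}$ and $F_W\subseteq\delta(s)$, then there is no active block, $s=0$ by (d), and $J=\emptyset$. In this case put $J'=\{uv\}$. By Lemma 3, $\alpha$ vanishes on all edges of $E(H\cup W)\setminus J'$ that are not deferred.

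For the sets $U$ specified below, apply Lemma 1 to $C=(H\cup W)\setminus U$, and choose an assignment $\tau:U\to C$. These graphs all agree on the deferred edges, since they contain $f_0$ and no other such edge. The solution for $U=\emptyset$ is tight. Comparing with it, every tight choice of $U$ and $\tau$ gives
$$\sum_{u\in U}\beta_{u\tau(u)}=\alpha(\{e\in J':e\cap U\neq\emptyset\}).\tag{8}$$

First let $V_l$ be a part whose arcs are not deferred, and take $U=\{u\}\subsetneq V_l$ or $U=V_l$. At most one edge of $F_W$ is lost, and if $|W|=2$, both nodes of $W$ remain feet. So Lemma 1 applies and $\lfloor t/2\rfloor$ is unchanged. For $U=\{u\}\subsetneq V_l$, the solution is tight unless $u=i_l$ and $\tau(u)\notin V_l$. For $U=V_l$, it is always tight. Using (8) for these sets in this order shows that $\beta$ vanishes on all arcs from $V_l$ into $H\cup W$.

Next let $K$ be a component of $(W\setminus\{0\},J')$ whose arcs are not deferred. Let $U$ be $K$ or one of its sides, so that $t=d(W\setminus U)$. We claim that $t\ge1$ and that Lemma 1 applies. This is clear if $t$ is odd. There are two cases in which $t$ is even.

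- $U$ is a side of an active block. Then both $B$ and $K\setminus U$ contain feet.
- $U=\{u\}\subseteq B$ with $d_u$ odd. Then $t>0$, either by (d) or because $W$ contains an active block. Suppose that $W=\{0,u,v\}$. If $\{v\}$ is active, then $d_v>0$, and $d_0>0$ because the arcs of $u$ are not deferred. Otherwise $d_v$ is odd by (e), and then $d_0$ is odd too.

This proves the claim. By (4), the resulting solution has $N=t-2\lfloor t/2\rfloor\le1$. The other terms in (6) sum to at most 1. Since $M$ is odd, $M=1$, and (8) holds for every $\tau$.

For $u\in K$ and $v\ne u$, one of these sets $U$ contains $u$ but not $v$. Assigning $u$ to $v$ and then to $0$ gives $\beta_{uv}=\beta_{u0}$. Lemma 2 now shows that these coefficients vanish, and so do those of the edges of $J'$ in $K$.

*Step 2: variables between two active blocks $K$ and $K'$.* Let $u\in K$ and $v\in K'$. In a tight solution with hub set $H\cup B\cup K'$, we can reassign $u$ from the root to $v$. Hence $\beta_{uv}=\beta_{u0}=0$.

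Put $W=B\cup K\cup K'$. By (c), each part meets at most two edges of $F$ with foot in $W$. Let each part that meets two form a route with these edges. At least one part remains, since $d(W)$ is odd. Apply Lemma 1 to $W$ and the remaining parts. We obtain a solution with hub set $H\cup W$ and $x(\Delta)=p-\lfloor d(W)/2\rfloor$, which is tight.

We can arrange that some route joins $K$ to $K'$. Either some part is joined by $F$ to both blocks, or we pair an edge at $K$ with an edge at $K'$ in the proof of Lemma 1. The edge $uv$ can then be deleted. This is clear if $|W|\ge4$, and if $|W|=3$, the route joins $u$ to $v$. Hence $\alpha_{uv}=0$.

*Step 3: deferred variables.* Suppose that $B$ is thin. Choose one or two active blocks with at least two nodes in total. Make them and the root the only hubs in $V_0$, joined by a complete graph. Arrange the edges of $F$ at these blocks into routes: a part that meets two of them forms its own route, and the others, which are even in number, are paired. All nodes in the visited parts are hubs, and the other parts contain no hub.

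Call such a solution *balanced*. Its only nonzero term in $M$ is $z_0-x_{f_0}$ or $1-z_u$, so it is tight under every assignment.

By (f), every active block occurs in some balanced solution. Also by (f), the blocks can be chosen so that some route visits two parts. We may insert into this route any of the parts not yet visited, and we call the resulting solutions balanced as well.

Let $B=\{0,u\}$. A tight solution of Step 1 in which $u$ is a hub gives $\gamma=0$. Every $v\ne u$ is a hub in some balanced solution, so $\beta_{uv}=0$.

Let $B=\{0\}$. By (c), $V_1$ is joined by $F$ to no active block. A balanced solution that visits all parts uses no deferred variable, so $\gamma=0$. Adding $f_0$ keeps it tight, so $\alpha_{f_0}=0$.

Suppose that $|V_1|\ge3$. For any other edge $e$ between $0$ and $V_1$, the backbone $E(V_1)\cup\{f_0,e\}$ is tight, so $\alpha_e=0$. In a balanced solution that visits all parts, we may also turn one node $u\in V_1$ into a terminal, letting the route use two other nodes of $V_1$. The solution stays tight if $u$ is assigned within $V_1$, or if $u\ne i_1$ is assigned to the root. The corresponding arcs have coefficient zero.

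Finally, whatever the size of $V_1$, every $v\notin V_1$ is a hub in a balanced solution that does not visit $V_1$. Hence $\beta_{uv}=\beta_{u0}$ for all $u\in V_1$. Assigning all of $V_1$ to the root gives $\beta_{i_10}=0$. All coefficients therefore vanish. ■

**Corollary 1.** *Inequality (3) defines a facet of $\mathcal P$ if and only if*

1. *$F$ is simple and $|F|\ge3$;*
2. *$|V_l|\ne2$ for $l=0,\dots,p$;*
3. *$d_v\le1$ for all $v\in V_0\setminus\{0\}$;*
4. *$d_u=d_v$ if $V_0=\{0,u,v\}$.*

**Proof.** The slack of (3) equals the slack of (5) for $J=\emptyset$ plus $\sum_{v\in V_0\setminus\{0\}}\lfloor d_v/2\rfloor(1-z_v)$. If $d_v\ge2$ for some $v\ne0$, all tight solutions satisfy the $n$ equations $y_{vu}=0$, so (3) does not define a facet. Otherwise the two inequalities coincide and there is no active block. Conditions (a)–(f) then reduce to those listed. ■

Theorem 9 of [6] assumes that each set of the partition induces a 3-edge connected graph, and that an edge of $F$ can meet $V_l$ only at $i_l$. Corollary 1 shows that neither assumption is needed in full. It also shows that the case $|F|=1$, which the statement in [6] allows, must be excluded.

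**Corollary 2.** *The inequalities (5) define $2^{\Theta(n^2)}$ distinct facets of $\mathcal P$, whereas the inequalities (3) define $2^{O(n\log n)}$.*

**Proof.** A facet of type (3) is determined by a partition, the nodes $i_l$, and a simple set $F$. There are $2^{O(n\log n)}$ such choices. There are $2^{O(n^2)}$ inequalities of type (5).

For the lower bound, split $\{3,\dots,n\}$ into $L_1$ and $L_2$ with $|L_1|=\lfloor(n-3)/2\rfloor$. Let $V_0=\{0,1\}\cup L_1$, let all parts be single nodes, and let $J=\emptyset$. Let $F$ consist of the edge $02$ and any nonempty set of edges between $L_1$ and $L_2$ that has even degree at every node of $L_1$. Conditions (a)–(f) hold. Different sets $F$ give different sets $\Delta$, so we obtain $2^{\lfloor(n-3)^2/4\rfloor}-1$ distinct facets. ■

### 3.2. Star-Tree Inequalities

Let $T=(K,J)$ be a tree with $K\subseteq V\setminus\{0\}$, and let $j\in K$. At a solution, $z(K)-x(J)$ is the number of components of the forest formed by the hubs in $K$ and the backbone edges in $J$. Hence the *star-tree inequality*
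$$z(K)-x(J)\ge y_j(K)\tag{9}$$
is valid. If $T$ is a path with end $j$, this is the star-path inequality, shown in [6, Theorem 12] to define a facet when $|V\setminus K|\ge3$.

**Theorem 3.** *Let $|K|\ge2$. Inequality (9) defines a facet of $\mathcal P$ if and only if $j$ is a leaf of $T$ and $|V\setminus K|\ge3$.*

**Proof.** Put $Z=V\setminus K$. Since $z_j$ cancels, (9) is the sum of the star-tree inequalities of the subtrees formed by $j$ and one component of $T-j$. So $j$ must be a leaf.

In a tight solution with a hub in $K$, we have $y_j(K)=1$ and the forest above is connected. If $Z=\{0,u\}$, tight solutions satisfy $y_{ju}=0$, since otherwise the hub set would be $Z$. If $Z=\{0\}$, a leaf $v$ cannot be the only hub in $K$. Tight solutions then satisfy $x_e=z_v$ for the edge $e\in J$ at $v$, while $|J|\ge3$. In neither case do we have a facet.

Conversely, assume both conditions, and let $\alpha x+\beta y=\gamma$ hold for all tight solutions. The complete graph on $V$ is tight. It stays tight if we delete an edge outside $J$ or turn a node of $Z\setminus\{0\}$ into a terminal. So $\alpha$ vanishes outside $J$, and $\beta$ vanishes on the arcs with tail in $Z$.

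Let $U$ be $K$ or a side of $T$. The complete graph on $V\setminus U$ is tight under every assignment, provided that $j$ is assigned into $K\setminus U$ when $j\in U\ne K$. This gives (8) with $J'=J$. As in Step 1, $\beta_{uv}$ does not depend on $v$ for $u\in K\setminus\{j\}$.

The sets $U=\{j\}$ and $U=K$ show that $\beta_{jv}$ takes one value on $K\setminus\{j\}$ and one on $Z$. By subtracting a multiple of (9), we make the two values equal. Lemma 2 then gives $\alpha=0$ and $\beta=0$. ■

### 3.3. Tree $F$-Partition Inequalities

The two constructions can be combined. Let $T=(K,J)$ be a tree such that $K\subseteq V_0\setminus\{0\}$ contains all feet. Put $Z=V_0\setminus K$ and $S=H\cup K$, and choose $j\in S$.

Since $|F|$ is odd, $d$ has an even sum on exactly one side of each edge $e\in J$. Let $s(e)$ be the end of $e$ on that side, and let $o_v$ be the number of edges with $s(e)=v$. Equivalently, $o_v$ counts the components of $T-v$ on which $d$ has an odd sum. Thus $b_v=(d_v+o_v+1)/2$ is an integer. The *tree $F$-partition inequality* is
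$$x(\Delta)-x(J)+\sum_{v\in K}b_vz_v\ \ge\ Y+y_j(S).\tag{10}$$

**Theorem 4.** *Inequality (10) is valid for $\mathcal P$.*

**Proof.** By (4), twice the slack of (10) equals $M'-2y_j(S)$, where
$$M':=N+(z(K)-x(J))+\sum_{e\in J}(z_{s(e)}-x_e).$$
At a solution, $M'$ is therefore even, and all its terms are nonnegative. If $K$ contains a hub, then $z(K)-x(J)\ge1$. If $H$ contains a hub and $K$ does not, then $x(\delta(V_0)\setminus F)\ge2$. So $M'\ge2$ whenever $y_j(S)=1$. ■

**Theorem 5.** *Let $F$ be simple. Inequality (10) defines a facet of $\mathcal P$ if and only if (a) and the following two conditions hold.*

- *(g) If $j\in K$, then every component of $T-j$ contains a foot.*
- *(h) Either $|Z|\ge3$, or $Z=\{0\}$, $|K|\ge2$, and $d_v$ is odd for every leaf $v$ of $T$.*

**Proof.** *Necessity.* Since $F$ is simple, $|\Delta|\ge3$. So again the tight solutions of a facet satisfy no nonzero equation with at most one edge variable.

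Tight solutions have $M'\le2$. If $\sigma_l>0$, then $H$ contains a hub, and the proof of Theorem 4 shows that (7) holds. Condition (a) follows as in Theorem 2.

Suppose that a component $D$ of $T-j$ contains no foot. Then $b_v=1$ on $D$, and deleting $D$ leaves the other coefficients $b_v$ unchanged. So (10) is the sum of the tree $F$-partition inequality for $T-D$ and the star-tree inequality on $D\cup\{j\}$. This proves (g).

If $Z=\{0,u\}$, a tight solution with $y_{ju}=1$ would have $M'=0$, and hence hub set $Z$. So tight solutions satisfy $y_{ju}=0$.

Let $Z=\{0\}$. If $K=\{w\}$, then $z_w=1$ and $x_{0w}=0$ imply $M'\ge3$, because the root needs two edges in $\delta(V_0)\setminus F$. So tight solutions satisfy $x_{0w}=z_w$.

Finally, let $|K|\ge2$, let $v$ be a leaf with $d_v$ even, and let $e\in J$ be its edge. Then $s(e)=v$. A tight solution with $z_v=1$ and $x_e=0$ must have $z(K)-x(J)=1$ and $N=0$. Thus $v$ is the only hub in $K$, and the root has no edge to $H$. The root then has degree at most one, which is impossible. So tight solutions satisfy $x_e=z_v$. This proves (h).

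*Sufficiency.* If $Z=\{0\}$, then $|K|\ge3$ by (h), because $d(K)$ is odd. So $|V_0|\ge4$ in all cases. Let $\alpha x+\beta y=\gamma$ hold for all tight solutions, normalized as in Theorem 2. Since $b(K)=k+|K|$, the graphs in Lemma 3 are tight. Hence $\alpha$ vanishes outside $J$.

The argument of Step 1 for arcs with tail in $H$ applies, provided that $j$ is always assigned within $S$. It shows that these arcs have coefficient zero, except possibly for those from $j$ to $Z$. Lemma 1 with $C=V\setminus\{u\}$ gives the same conclusion for the arcs with tail $u\in Z\setminus\{0\}$.

Let $U$ be $K$ or a side of $T$, and put $D=K\setminus U$. We construct a backbone with $M'=2$ in each case.

- If $D=\emptyset$, apply Lemma 1 to $V\setminus K$. Then $x(\Delta)=p+1$ and $N=2$.
- If $d(D)>0$, apply Lemma 1 to $V\setminus U$. This is allowed, since $|Z\cup D|=2$ only if $Z=\{0\}$ and $D$ is a single leaf, and then $d(D)$ is odd. We have $z(K)-x(J)=1$. If $d(D)$ is odd, then $N=1$ and the last sum in $M'$ is 0. If $d(D)$ is even, then $N=0$ and that sum is 1.
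- If $D\ne\emptyset$ and $d(D)=0$, then $|Z|\ge3$ by (h), since $D$ contains a leaf. Take the complete graph on $Z\cup D$, and assign the nodes of $H$ into $D$. Then $N=0$, and the other two contributions to $M'$ equal 1.

Each of these solutions is tight whenever $y_j(S)=1$. So (8) holds, with $J'=J$, for the corresponding assignments of $U$.

Let $u\in K$. The set $U=K$ shows that $\beta_{uv}$ has a common value $\beta_u$ for $v\in H$, and also for $v\in Z$ if $u\ne j$. For $v\in K\setminus\{u\}$, let $D$ be the component of $T-u$ that contains $v$. If $d(D)>0$, compare assigning $u$ to $v$ with assigning it into $H$. If $d(D)=0$, then $u\ne j$ by (g), and we compare with the root. In both cases, $\beta_{uv}=\beta_u$.

By Lemma 2, all $\beta_u$ and all $\alpha_e$ vanish. Hence $\gamma=0$. Finally, the complete graph on $Z$ is tight under every assignment, so $\beta_{jv}=0$ for $v\in Z$. ■

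### 3.4. Liftings of the $F$-Partition Inequality

On the face $y=0$ of $\mathcal P$, inequality (3) becomes the $F$-partition inequality $x(\Delta)\ge p-k$ of [11]. Lifting the assignment variables, in any order or simultaneously, gives inequalities of the form
$$x(\Delta)+\beta y\ge p-k.\tag{11}$$

**Theorem 6.** *Let $F$ be simple, let (a) hold, and let $|V_0|\notin\{2,3\}$.*

1. *If (d) holds, the facet defining inequalities of the form (11) are exactly the inequalities (5) with $J=\emptyset$, for all choices of $i_1,\dots,i_p$.*
2. *If $w\ne0$ is the foot of all edges of $F$, they are exactly the inequalities (10) with $K=\{w\}$, for all choices of $i_1,\dots,i_p$ and $j$.*

**Proof.** The listed inequalities have the form (11), and they define facets by Theorems 2 and 5.

Conversely, let (11) be valid and facet defining. Apply Lemma 1 to $V\setminus U$ and assign each node of $U$ as cheaply as possible. The set $U=\{u\}\subsetneq V_l$ gives $\beta_{uv}\ge0$ for all $v$. The set $U=V_l$ gives
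$$\sum_{u\in V_l}\min_{v\notin V_l}\beta_{uv}\ge1.$$
So there are numbers $\lambda_u\ge0$ with $\lambda(V_l)=1$ and $\beta_{uv}\ge\lambda_u$ for all $v\notin V_l$. For $u\in V_l$, put $\beta'_{uv}=\beta_{uv}-\lambda_u$ if $v\notin V_l$, and $\beta'_{uv}=\beta_{uv}$ otherwise.

For $u\in V_0\setminus\{0\}$, put $c_u=\lfloor d_u/2\rfloor$ if $d_u<|F|$, and $c_u=k+1$ otherwise. The set $U=\{u\}$ gives $\beta'_{uv}:=\beta_{uv}+c_u\ge0$. Thus $\beta'\ge0$, and the slack of (11) equals
$$x(\Delta)+k-\sum_{u\in V_0\setminus\{0\}}c_u(1-z_u)-\sum_{l=1}^p\sum_{u\in V_l}\lambda_uy_u(V_l)+\beta'y.\tag{12}$$

In case 1, omitting $\beta'y$ from (12) leaves a convex combination of slacks of the listed inequalities.

In case 2, put $Z=V_0\setminus\{w\}$ and $S=V\setminus Z$. Since $|Z|\ge3$, there are solutions with hub set $Z$. They give $\sum_{u\in S}\min_{v\in Z}\beta'_{uv}\ge1$. Hence, on $\mathcal P$,
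$$\beta'y\ge\sum_{j\in S}\nu_j(1-y_j(S))$$
for some $\nu\ge0$ with $\nu(S)=1$. As $b_w=c_w=k+1$, expression (12) is again at least a convex combination of slacks of the listed inequalities.

In both cases, the facet of (11) is contained in, and hence equal to, the facet of a listed inequality. The two inequalities coincide, because both have coefficient 1 on $\Delta$. ■

## 4. SEPARATION FOR A FIXED PARTITION

The heuristics of [6] for (3) first choose a partition and then choose $F$. For the stronger inequalities (5), the second step can be carried out exactly. For the spanning problem, Baïou et al. [1] treat the complementary case in which $F$ is fixed.

We use the following result of Edmonds and Johnson [5]; see also [14, Chapter 29]. Given a graph with arbitrary rational edge weights and a node set $Q$, one can find in polynomial time a minimum weight edge set whose nodes of odd degree are exactly those in $Q$, if such a set exists. Such an edge set is called a $Q$-join.

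**Theorem 7.** *Given a rational point $(\bar x,\bar y)$ and a partition $V_0,\dots,V_p$, an inequality (5) of minimum slack, over all choices of $i_1,\dots,i_p$, $F$ and $J$, can be found in polynomial time.*

**Proof.** We must minimize $M$ in (6). Choose each $i_l\in V_l$ to maximize $\bar y_{i_l}(V_l)$. Construct a multigraph on $V_0\cup\{h\}$ with the following edges:

- an edge from $h$ to $w(f)$ of weight $\bar z_{w(f)}-2\bar x_f$, for each $f\in\delta(V_0)$, where $w(f)$ is the end of $f$ in $V_0$;
- an edge $uv$ of weight $\bar z_u+\bar z_v-2\bar x_{uv}$, for each $uv\in E(V_0\setminus\{0\})$;
- an edge $0v$ of weight $1-\bar z_v$, for each $v\in V_0\setminus\{0\}$.

A $\{0,h\}$-join consists of an odd set $F$ of edges of the first kind, a set $J$ of the second kind, and the edges of the third kind at the nodes of $R\setminus\{0\}$. Every pair $(F,J)$ with $|F|$ odd arises in this way. The weight of the join differs from $M$ by the constant $\sum_l\sigma_l+\bar x(\delta(V_0))$. A minimum weight join therefore gives the required inequality. ■

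## 5. CONCLUSIONS

We characterized the facet defining forest $F$-partition inequalities of the 2ECSSP polytope on a complete graph. This gave an exact form of the facet theorem of Fouilhoux et al. for the extended $F$-partition inequalities, together with a much larger family of facets. We also obtained exact criteria for the star-tree inequalities and, for simple $F$, for the tree $F$-partition inequalities.

Several questions remain. We have not treated tree $F$-partition inequalities in which a part meets several edges of $F$, nor described all liftings when $|V_0|\in\{2,3\}$. Our separation algorithm assumes that the partition is given. The effect of the new inequalities in a branch-and-cut algorithm has yet to be tested.

## APPENDIX

### Proof of Lemma 3

Call a graph *good* if it is spanning and 2-edge connected, contains $J$, and has $p-k$ edges in $\Delta$.

Let $f\in F$ meet $V_m$. Construct $\Gamma_f$ from the complete graphs on $V_0,\dots,V_p$ and $k$ routes obtained by pairing the edges of $F\setminus\{f\}$. Insert all other parts, including $V_m$, into the first route. If $V_0=\{0,w\}$ and $V_m$ is not exceptional, both nodes of $V_0$ are feet of edges of $F\setminus\{f\}$, and we let the first route join them.

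The graph $\Gamma_f+f$ is good. Indeed, if $V_m$ is exceptional, the edge $0w$ lies on a cycle through $f$. If $V_m$ is not exceptional, then $\Gamma_f$ is good too, so $\alpha_f=0$.

*Edges inside a part.* Let $uv\in E(V_l)$ with $l\ge1$, so that $|V_l|\ge3$. Choose $f$ to be the edge of $F$ that meets $V_l$, if there is one. Then $V_l$ is an inner part of the first route, and we let this route enter it at $u$ and leave it at $v$. The graph $\Gamma_f+f-uv$ is good, so $\alpha_{uv}=0$.

*Edges of $\Delta$.* Let $e\in\delta(V_m)\setminus\{f\}$, where $e$ does not meet the root if $V_m$ is exceptional. Take $V_m$ off the first route of $\Gamma_f$, reconnect that route, and add $f$ and $e$. The resulting graph $\Gamma_{f,e}$ is good. Hence all these edges $e$ have the same coefficient. Any two parts that meet $F$ are joined by an edge, so this coefficient has a value $\lambda$ independent of $m$.

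Let $V_l$ be a part that meets no edge of $F$, and choose $f$ so that $V_m$ is not exceptional. Take both $V_m$ and $V_l$ off the first route and reconnect it. Add $f$, a fixed edge between $V_m$ and $V_l$, and any edge $e$ from $V_l$ to a node outside $V_m\cup V_l$. This graph is good, so all such edges $e$ have the same coefficient. One of them goes to another part that meets $F$, so the coefficient is $\lambda$.

Thus every edge of $\Delta$ that is not excepted has coefficient $\lambda$. The normalization gives $\lambda=0$.

*Edges inside $V_0$.* Let $uv\in E(V_0)\setminus J$ be an edge that is not excepted. If $|V_0|\ge4$, it can be deleted from $\Gamma_f+f$.

Otherwise we may assume that $u$ is the foot of an edge $f$ whose part $V_m$ is not exceptional, taking $u=w$ if $V_0=\{0,w\}$. Let $e$ join $V_m$ to $v$. Then $\Gamma_{f,e}-uv$ is good. If $|V_0|=3$, the two remaining edges of $E(V_0)$ lie on a cycle through $f$ and $e$. If $|V_0|=2$, the nodes $u$ and $v$ are joined both by the first route and by a path through $f$ and $e$. Hence $\alpha_{uv}=0$. ■
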